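\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Stability Proof for the High-order Tuner with Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum can destabilize a gradient method when the loss function changes from one iteration to the next. Moreu and Annaswamy proved that a High-order Tuner (HT) with gains $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/(8+\beta)$ remains stable for time-varying smooth convex losses and drives the loss to its minimum. Their proof rests on an inequality coupling the two gradients that the HT evaluates in each iteration. We give a short, self-contained proof in which these gradients are never compared. The iteration is cut in two, and any increase of the Lyapunov function in the first half is repaid by the second. The algorithm and the Lyapunov function are unchanged, and the admissible range grows to $\gamma\le\beta/(1+\beta)$. Exponential convergence for strongly convex losses follows from the same estimate.
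\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{arameter} estimation in adaptive control and online learning is carried out while data continue to arrive. The loss function therefore varies with time, and an update law must keep its estimates bounded however the regressors evolve. Normalized gradient descent has this property \cite{Goodwin}. Momentum methods designed for a fixed loss need not have it.

High-order Tuners (HT), which originate with Morse \cite{Morse}, introduce momentum while preserving stability. For linear regression they were analyzed in continuous time in \cite{GaudioCT} and in discrete time in \cite{GaudioDT}, and a larger region of gains for linear error models was displayed graphically in \cite{Fisher}. Moreu and Annaswamy \cite[Theorem~2]{MA} extended the discrete-time result to general smooth convex losses. Their proof first derives an inequality between the gradients at two consecutive iterates, and then uses it in an expansion of the Lyapunov increment whose details are omitted. Parashar, Srivastava and Annaswamy follow the same route for a constrained variant and display the resulting seven-term bound \cite[Theorem~III.3]{Parashar}.

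Gibson \emph{et al.} \cite{Gibson} later obtained streamlined proofs, with less conservative gains, by passing to a simpler recursion that evaluates one gradient of each loss. They bound the increment by a quadratic form and complete the square. When the loss varies, their recursion differs from that of \cite{MA}, so their results do not include the theorem of \cite{MA}.

In this paper we prove that theorem for the original two-gradient algorithm. The idea is to express both halves of an iteration through the normalized loss $f_k$ at the auxiliary state $\vartheta_k$, a point at which the algorithm evaluates nothing. The first half raises the Lyapunov function by at most $2\beta f_k(\vartheta_k)$, the second lowers it by at least $2f_k(\vartheta_k)$, and $\beta<1$. Each half involves one gradient, and no cross term is left to be absorbed (Theorem~\ref{thm:main}). The other two stability theorems of \cite{MA} then take a few lines each (Theorems~\ref{thm:ct} and~\ref{thm:strong}).

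Section~\ref{sec:prelim} gives the definitions, one elementary lemma and the problem statement. Section~\ref{sec:smooth} treats smooth convex losses, and Section~\ref{sec:strong} strongly convex ones. Section~\ref{sec:examples} examines the hypotheses through three scalar examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

\begin{definition}
Let $f:\R^N\to\R$ be continuously differentiable, and consider the inequalities
\begin{align}
f(y)&\ge f(x)+\nabla f(x)^T(y-x)+\tfrac{\mu}{2}\norm{y-x}^2,\label{eq:convex}\\
f(z)&\le f(x)+\nabla f(x)^T(z-x)+\tfrac{\bar L}{2}\norm{z-x}^2,\label{eq:smooth}
\end{align}
for all $x,y,z\in\R^N$. We call $f$ \emph{convex} if \eqref{eq:convex} holds with $\mu=0$, \emph{$\mu$-strongly convex} if it holds with $\mu>0$, and \emph{$\bar L$-smooth} if \eqref{eq:smooth} holds.
\end{definition}

The following three-point inequality is standard. The choice of $y$ in its proof is the usual one, as in \cite[Lemma~3.5]{Bubeck}.

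\begin{lemma}\label{lem:three}
If $f$ is convex and $1$-smooth, then for all $x,y,z$,
\begin{equation}\label{eq:three}
f(z)-f(y)\le\nabla f(x)^T(z-y)+\tfrac12\norm{z-x}^2.
\end{equation}
If, in addition, $f$ attains the minimum value $0$ at $\theta^*$, then
\begin{equation}\label{eq:star}
2\nabla f(x)^T(z-\theta^*)\ge 2f(z)+\norm{\nabla f(x)}^2-\norm{z-x}^2.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:convex} from \eqref{eq:smooth} gives \eqref{eq:three}. For \eqref{eq:star}, put $y=\theta^*+\nabla f(x)$ in \eqref{eq:three}, and note that $f(y)\le\frac12\norm{\nabla f(x)}^2$ by smoothness at $\theta^*$.
\end{proof}

\subsection{Problem Statement}

At iteration $k$ we receive a loss $L_k:\R^N\to\R$ and a normalizing signal $\N_k>0$. The following assumption is in force in all the theorems.

\begin{assumption}\label{as:main}
Each $L_k$ is convex and $\bar L_k$-smooth with $\bar L_k\le\N_k$, and the $L_k$ have a common minimizer $\theta^*$.
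\end{assumption}

This is the setting of \cite{MA}, where $\N_k=1+H_k$ and $H_k$ bounds the Hessian of $L_k$. The normalized loss
\[
f_k(\theta)=\frac{L_k(\theta)-L_k(\theta^*)}{\N_k}
\]
is convex and $1$-smooth, with minimum value $0$ at $\theta^*$. Starting from arbitrary $\theta_0,\vartheta_0\in\R^N$, the HT of \cite[Algorithm~2]{MA} is
\begin{subequations}\label{eq:HT}
\begin{align}
\bar\theta_k&=\theta_k-\gamma\beta\nabla f_k(\theta_k),\label{eq:HTa}\\
\theta_{k+1}&=(1-\beta)\bar\theta_k+\beta\vartheta_k,\label{eq:HTb}\\
\vartheta_{k+1}&=\vartheta_k-\gamma\nabla f_k(\theta_{k+1}).\label{eq:HTc}
\end{align}
\end{subequations}
The first goal is to show that
\[
V(\theta,\vartheta)=\tfrac1\gamma\norm{\vartheta-\theta^*}^2+\tfrac1\gamma\norm{\theta-\vartheta}^2
\]
is a Lyapunov function. Since $V$ is a fixed positive definite quadratic form in $(\theta-\theta^*,\vartheta-\theta^*)$, this means showing that $V_k=V(\theta_k,\vartheta_k)$ does not increase.

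The second goal is to show that $L_k(\theta_{k+1})-L_k(\theta^*)\to0$. For this, $\N_k$ must be assumed bounded. That hypothesis is used tacitly in the last step of the proof in \cite{MA} and is explicit in \cite{Gibson}. Without it the conclusion is false (Section~\ref{sec:unbounded}).

\section{Smooth Loss Functions}\label{sec:smooth}

\subsection{Continuous Time Stability}

The benefit of evaluating the loss at $\vartheta$ is already visible in continuous time. With $t$ in place of $k$ in Assumption~\ref{as:main}, the tuner is
\begin{equation}\label{eq:CT}
\dot\vartheta=-\gamma\nabla f_t(\theta),\qquad \dot\theta=-\beta(\theta-\vartheta).
\end{equation}
The next result contains \cite[Theorem~1]{MA}, which requires $2\gamma<\beta$. It is not needed for the discrete-time proof.

\begin{theorem}\label{thm:ct}
If $0<\gamma\le\beta$, then $\dot V\le-2f_t(\vartheta)\le0$ along every solution of \eqref{eq:CT}.
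\end{theorem}

\begin{proof}
Let $h=\nabla f_t(\theta)$ and $d=\theta-\vartheta$. By \eqref{eq:star} with $(x,z)=(\theta,\vartheta)$, and since $\beta/\gamma\ge1$,
\begin{align*}
\dot V&=-2h^T(\vartheta-\theta^*)+2h^Td-\tfrac{2\beta}{\gamma}\norm{d}^2\\
&\le-2f_t(\vartheta)-\norm{h-d}^2.\qedhere
\end{align*}
\end{proof}

\subsection{Discrete Time Stability}

We now prove the main result. It contains \cite[Theorem~2]{MA}, because for $0<\beta<1$,
\begin{equation}\label{eq:ranges}
\frac{\beta(2-\beta)}{8+\beta}<\frac\beta4<\frac{\beta}{1+\beta}.
\end{equation}

\begin{theorem}\label{thm:main}
If $0<\beta<1$ and $0<\gamma\le\beta/(1+\beta)$, then the iterates of \eqref{eq:HT} satisfy
\begin{equation}\label{eq:main}
\begin{split}
V_k-V_{k+1}\ge{}&2\beta f_k(\bar\theta_k)+2(1-\beta)f_k(\vartheta_k)\\
&+\beta\norm{\bar\theta_k-\vartheta_k}^2.
\end{split}
\end{equation}
Hence $V$ is a Lyapunov function. If $\N_k$ is bounded, then $L_k(\theta_{k+1})-L_k(\theta^*)$ is summable and tends to zero.
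\end{theorem}

\begin{proof}
Let $e=\bar\theta_k-\vartheta_k$, and let $\bar V_k=V(\bar\theta_k,\vartheta_k)$ be the value of $V$ after step \eqref{eq:HTa}.

\emph{First half.} With $g=\nabla f_k(\theta_k)$ we have $\theta_k-\vartheta_k=e+\gamma\beta g$. Using $\gamma\beta\le1$, and then \eqref{eq:three} with $(x,y,z)=(\theta_k,\vartheta_k,\bar\theta_k)$,
\begin{equation}\label{eq:first}
\begin{split}
V_k-\bar V_k&=2\beta g^Te+\gamma\beta^2\norm{g}^2\\
&\ge2\beta\big(g^Te+\tfrac12\norm{\gamma\beta g}^2\big)\\
&\ge2\beta\big(f_k(\bar\theta_k)-f_k(\vartheta_k)\big).
\end{split}
\end{equation}

\emph{Second half.} With $h=\nabla f_k(\theta_{k+1})$ we have $\theta_{k+1}-\vartheta_{k+1}=(1-\beta)e+\beta(\gamma h/\beta)$, so convexity of $\norm{\cdot}^2$ gives
\[
\norm{\theta_{k+1}-\vartheta_{k+1}}^2\le(1-\beta)\norm{e}^2+\tfrac{\gamma^2}{\beta}\norm{h}^2.
\]
Expand the other square in $V_{k+1}$, which is $\norm{\vartheta_k-\theta^*-\gamma h}^2$. Then apply \eqref{eq:star} with $(x,z)=(\theta_{k+1},\vartheta_k)$, for which $\norm{z-x}\le\norm{e}$:
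\begin{equation}\label{eq:second}
\begin{split}
&\bar V_k-V_{k+1}\\
&\ \ge2h^T(\vartheta_k-\theta^*)-\big(\gamma+\tfrac\gamma\beta\big)\norm{h}^2+\tfrac\beta\gamma\norm{e}^2\\
&\ \ge2f_k(\vartheta_k)+\big(1-\gamma-\tfrac\gamma\beta\big)\norm{h}^2+\big(\tfrac\beta\gamma-1\big)\norm{e}^2.
\end{split}
\end{equation}

The condition on $\gamma$ says that $1-\gamma-\gamma/\beta\ge0$, or equivalently that $\beta/\gamma-1\ge\beta$. Adding \eqref{eq:first} and \eqref{eq:second} therefore gives \eqref{eq:main}.

Summing \eqref{eq:main} over $k$ shows that the nonnegative sequences $f_k(\bar\theta_k)$ and $f_k(\vartheta_k)$ are summable. By \eqref{eq:HTb} and convexity, so is $f_k(\theta_{k+1})$. Multiplying by the bounded sequence $\N_k$ proves the last claim.
\end{proof}

\begin{remark}
Estimate \eqref{eq:first} is the classical inequality for one gradient step (cf.\ \cite[Lemma~2.3]{BT}), and the instance of \eqref{eq:three} behind it also occurs as \cite[(18)]{MA}. The departure from earlier proofs lies in \eqref{eq:second}. In \cite{MA,Parashar,Gibson}, inequality \eqref{eq:star} appears only with $z=x$, which yields the loss at the point where the gradient was taken. In \cite{MA,Parashar} the loss values in \eqref{eq:first} are then exchanged for a term in $h$. This leads to the two-gradient inequality \cite[(15)--(19)]{MA} and to a joint estimate in $g$, $h$ and $e$. Taking $z=\vartheta_k$ produces exactly the quantity that the first half needs, and both of those steps disappear.
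\end{remark}

\begin{remark}
Letting the progress of one step pay for the error of another is familiar from linear coupling \cite{AO}. The pair $(\bar\theta_k,\vartheta_k)$ at which we cut the iteration corresponds to the state used in \cite{Gibson}.
\end{remark}

The proof in \cite{MA} passes through a decrement stated in terms of $\theta_{k+1}$, namely \cite[(20)]{MA}. Theorem~\ref{thm:main} does not need it, but it too can be recovered, with the same constant and, by \eqref{eq:ranges}, for all the gains allowed there.

\begin{corollary}
If $0<\beta<1$ and $0<\gamma\le\beta/4$, then
\[
V_{k+1}-V_k\le-\frac{2}{\N_k}\big(L_k(\theta_{k+1})-L_k(\theta^*)\big).
\]
\end{corollary}

\begin{proof}
Since $\bar\theta_k=\theta_{k+1}+\beta e$ and $\vartheta_k=\theta_{k+1}-(1-\beta)e$, convexity at $\theta_{k+1}$ gives
\begin{align*}
&2\beta f_k(\bar\theta_k)+2(1-\beta)f_k(\vartheta_k)\\
&\qquad\ge2f_k(\theta_{k+1})+2(2\beta-1)h^Te\\
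&\qquad\ge2f_k(\theta_{k+1})-\tfrac12\norm{h}^2-2\norm{e}^2.
\end{align*}
In the last line of \eqref{eq:second}, the coefficients of $\norm{h}^2$ and $\norm{e}^2$ are now at least $\frac12$ and $3$. Adding \eqref{eq:first} and \eqref{eq:second} gives the claim.
\end{proof}

\section{Smooth and Strongly-Convex Loss Functions}\label{sec:strong}

For strongly convex losses, \cite[Theorem~3]{MA} uses a second two-gradient inequality and the smaller range $\gamma\le\beta(2-\beta)/(16+\beta+\mu)$. Its claims of stability and of convergence of the loss are already covered by Theorem~\ref{thm:main}. Its exponential rate follows from \eqref{eq:main} with no further restriction on the gains.

\begin{theorem}\label{thm:strong}
Let $\beta$ and $\gamma$ be as in Theorem~\ref{thm:main}, and let every $L_k$ be $\mu$-strongly convex. Then
\[
V_{k+1}\le\Big(1-\frac{\mu\gamma\beta}{4\N_k}\Big)V_k.
\]
In particular, if $\N_k\equiv\N$, then $V_k\le\exp(-\mu Ck)V_0$ with $C=\gamma\beta/(4\N)$.
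\end{theorem}

\begin{proof}
Let $m=\mu/\N_k$ and $e=\bar\theta_k-\vartheta_k$. As $f_k$ is $m$-strongly convex and $1$-smooth, we have $m\le1$ and $2f_k(\bar\theta_k)\ge m\norm{\bar\theta_k-\theta^*}^2$. So \eqref{eq:main} gives
\[
V_k-V_{k+1}\ge\beta m\big(\norm{\bar\theta_k-\theta^*}^2+\norm{e}^2\big).
\]
By \eqref{eq:second} and $\vartheta_k-\theta^*=(\bar\theta_k-\theta^*)-e$,
\[
\gamma V_{k+1}\le\gamma\bar V_k\le2\norm{\bar\theta_k-\theta^*}^2+3\norm{e}^2.
\]
With $r=\gamma\beta m\le1$, these two bounds yield $V_k-V_{k+1}\ge\frac r3V_{k+1}$. Hence $V_{k+1}\le\big(1-\frac{r}{3+r}\big)V_k\le\big(1-\frac r4\big)V_k$. The last claim follows by iterating and using $1-r/4\le\exp(-r/4)$.
\end{proof}

\section{Examples}\label{sec:examples}

The following scalar examples, all with $\theta^*=0$, show the role of the hypotheses. None is used in the proofs above.

\subsection{Size of the gain}

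Fix $c>1$, and choose $H$ so large that $a=H/(1+H)$ satisfies $ca>1$. Take $L_0(\theta)=H\theta^2/2$, $\N_0=1+H$, $\gamma=c\beta$, $\theta_0=1$ and $\vartheta_0=0$. Then $\theta_1=(1-\beta)(1-\gamma\beta a)$ and $\vartheta_1=-\gamma a\theta_1$, so
\begin{align*}
V_1/V_0&=\theta_1^2\big(\gamma^2a^2+(1+\gamma a)^2\big)\\
&=1+2(ca-1)\beta+O(\beta^2).
\end{align*}
This exceeds $1$ for small $\beta$. For this function $V$, the bound $\beta/(1+\beta)$ is therefore sharp to first order as $\beta\to0$.

\subsection{Unbounded normalizing signals}\label{sec:unbounded}

Take $L_k(\theta)=2^{k-1}\theta^2$, $\N_k=1+2^k$ and $\theta_0=\vartheta_0=1$, with gains $\beta=\frac12$ and $0<\gamma\le\frac1{12}$, which \cite[Theorem~2]{MA} allows. If $0<\theta_k\le2\vartheta_k$, then \eqref{eq:HT} gives
\[
\tfrac12\vartheta_k\le\theta_{k+1}\le\tfrac32\vartheta_k,\qquad\vartheta_{k+1}\ge\tfrac78\vartheta_k,
\]
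and so $0<\theta_{k+1}\le2\vartheta_{k+1}$. By induction $\theta_{k+1}\ge\frac12(7/8)^k$, and $L_k(\theta_{k+1})\ge\frac18(49/32)^k\to\infty$. Boundedness of $\N_k$ thus cannot be omitted from the last claim of Theorem~\ref{thm:main}.

\subsection{Normalization by the local Hessian}

The definition of $H_k$ in \cite[(11)]{MA} leaves open the point at which the Hessian is evaluated. Assumption~\ref{as:main} reads it as a bound over all points, because the Hessian at $\theta_k$ alone does not suffice. Fix $0<\beta<1$ and $\gamma>0$, and take $L_0(\theta)=\log\cosh(b\theta)$, $\theta_0=\vartheta_0=1$ and $\N_0=1+L_0''(1)$. As $b\to\infty$, we have $\N_0\to1$ and
\[
\theta_1=1-(1-\beta)\gamma\beta\,\frac{b\tanh b}{\N_0}\to-\infty.
\]
Thus $\gamma V_1\ge\theta_1^2/2\to\infty$, whereas $\gamma V_0=1$.

\section{Summary}

The stability theorem of Moreu and Annaswamy follows from one three-point inequality, applied once to each half of the HT iteration. The two halves are linked only through the loss at $\vartheta_k$, so no comparison of gradients is required. The argument covers all gains $\gamma\le\beta/(1+\beta)$, and for strongly convex losses it gives the exponential rate on the same range.

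\begin{thebibliography}{99}

\bibitem{Goodwin}
G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.

\bibitem{Morse}
A.~S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}, 1992, pp.~339--364.

\bibitem{GaudioCT}
J.~E. Gaudio, A.~M. Annaswamy, M.~A. Bolender, E.~Lavretsky, and T.~E. Gibson, ``A class of high order tuners for adaptive systems,'' \emph{IEEE Control Systems Letters}, 2020.

\bibitem{GaudioDT}
J.~E. Gaudio, A.~M. Annaswamy, J.~M. Moreu, M.~A. Bolender, and T.~E. Gibson, ``Accelerated learning with robustness to adversarial regressors,'' in \emph{Proc. 3rd Conf. Learning for Dynamics and Control}, 2021. arXiv:2005.01529.

\bibitem{Fisher}
P.~A. Fisher and A.~M. Annaswamy, ``Discrete-time adaptive control of a class of nonlinear systems using high-order tuners,'' arXiv:2204.12634, 2022.

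\bibitem{MA}
J.~M. Moreu and A.~M. Annaswamy, ``A stable high-order tuner for general convex functions,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~566--571, 2022. arXiv:2011.09996.

\bibitem{Parashar}
A.~Parashar, P.~Srivastava, and A.~M. Annaswamy, ``Accelerated algorithms for a class of optimization problems with equality and box constraints,'' arXiv:2305.04433, 2023.

\bibitem{Gibson}
T.~E. Gibson, S.~Acharya, A.~Parashar, J.~E. Gaudio, and A.~M. Annaswamy, ``On the stability of gradient descent with second order dynamics for time-varying cost functions,'' \emph{Transactions on Machine Learning Research}, 2025. arXiv:2405.13765.

\bibitem{Bubeck}
S.~Bubeck, ``Convex optimization: Algorithms and complexity,'' \emph{Foundations and Trends in Machine Learning}, vol.~8, no.~3--4, pp.~231--357, 2015.

\bibitem{BT}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM Journal on Imaging Sciences}, vol.~2, no.~1, pp.~183--202, 2009.

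\bibitem{AO}
Z.~Allen-Zhu and L.~Orecchia, ``Linear coupling: An ultimate unification of gradient and mirror descent,'' arXiv:1407.1537, 2014.

\end{thebibliography}

\end{document}
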